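# Limits on the Structure and Storage of Optimal Power Allocation for a Renewable Energy Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a finite battery, i.i.d. fading and i.i.d. recharge has a monotone optimal power allocation. We determine how much further this policy can be simplified when the recharge law is arbitrary.

For real-valued powers and discount factor $\lambda<1$, the policy has slope in $[1-\lambda,1]$ wherever it is positive. Conversely, for a static channel and a large battery, every function with slopes in $[\theta,1]$, $\theta>1-\lambda$, occurs up to translation over a fixed fraction of the battery range.

For any fixed battery, finite channel law and discount factor, and also for long-run throughput, there is a dichotomy. Either spending everything is optimal for all recharge laws, or stationary real-valued policies described by $b$ bits have worst-case loss $\Theta(b^{-2})$ and policies with $k$ power levels have worst-case loss $\Theta(1/k)$.

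With integer powers, $B$ battery units and $N$ gains, an exactly optimal table takes at most $B\log_2N+O(B)$ bits. This is tight for equally spaced gains under stated conditions on the spacing, the SNR and the mean gain. Our constructions use recharges comparable to the battery capacity.

## I. Introduction

A wireless node that runs on solar or wind energy is usually short of memory as well as energy. Its power allocation is computed off-line and stored, so any structure in the optimal policy is valuable. Sinha and Chaporkar [1] proved that the optimal power is non-decreasing in the stored energy and in the channel gain, for all i.i.d. recharge and fading laws. They proposed using this to shrink the search space and the stored table, and they suggested threshold approximations. We ask how far this programme can go.

The obstacle is overflow. Saved energy is worthless whenever the next recharge would have filled the battery anyway. A mirror image of the recharge distribution function therefore appears in the marginal value of saved energy, and through it in the policy. We use this to show three things:

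- Beyond two slope bounds, there is essentially no universal restriction on the local shape of the policy as a function of energy (Theorem 1).
- In every fixed real-valued system where spending everything is not always optimal, loss $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ bits, or $\Theta(1/\varepsilon)$ power levels, for the worst recharge law (Theorem 2).
- In the integer model of [1], at most $2^{B\log_2N+O(B)}$ tables are ever optimal. This is attained for a natural family of channels (Theorem 3).

Later work on this model has mainly supplied good policies. Wang, Aggarwal and Wang [2] store an approximate value function and recover the power from it, and our upper bounds on memory use the same idea. For a static channel, Shaviv and Özgür [3] come within a constant of the optimum knowing only the mean recharge, and Yang and Chen [4] find the maximin policy for that information. Wu et al. [5] give policies for fading channels that have a few parameters and lose a few percent in simulations. Wang et al. [6] determine when spending everything is optimal on a static channel with a given recharge law. Sayedana and Mahajan [7] show that monotonicity can fail once a data queue is added. We know of no earlier lower bound on the description length of policies in the model of [1].

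Two results in economics are also close. Carroll and Kimball [8] prove that optimal consumption is concave, for logarithmic utility among others, when savings have no cap. Theorem 1 shows that a cap destroys this property. Boldrin and Montrucchio [9] realize arbitrary smooth policies by choosing the reward and the discount factor. Here both are fixed, and only the recharge law is chosen.

Section II sets up the model. Section III gives the preliminary lemmas and then the theorems, and Section IV gives two examples.

## II. Formalism

### A. System definition

The battery has capacity $B$. In slot $n$ the transmitter sees its energy $\xi_n$ and the gain $H_n$. It spends $P_n\in[0,\xi_n]$ and earns $r_{H_n}(P_n)$, where
$$r_h(P)=\log(1+hP).$$
The noise power is absorbed into the gain. We call $y=\xi-P$ the *residual*. The battery evolves as
$$\xi_{n+1}=\min(\xi_n-P_n+X_n,\;B).$$

The sequences $(H_n)$ and $(X_n)$ are i.i.d. and independent of each other. The gain takes the values $0<h_1<\dots<h_N$, each with positive probability. A recharge above $B$ acts like $B$, so the recharge law $Q$ is taken on $[0,B]$. The smallest possible marginal reward is
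$$\kappa=\frac{h_1}{1+h_1B}.$$

In the *integer model*, which is the main model of [1], $B$, $X_n$ and $P_n$ are integers. In the *real model* [1, Sec. III-C] they are real. We use the real model except in Theorem 3.

### B. Markov Decision Process formulation

For $0<\lambda<1$, Bellman's equation is
$$J(\xi,h)=\max_{0\le P\le\xi}\{r_h(P)+V(\xi-P)\},\qquad V(y)=\lambda\,\mathbb E\,\bar J(\min(y+X,B)),\tag{1}$$
where $\bar J(\xi)=\mathbb E J(\xi,H)$. The maximizer $\mu(\xi,h)$ is the optimal policy. The *gap* of an action is
$$\Gamma(\xi,h,P)=J(\xi,h)-r_h(P)-V(\xi-P)\ge0 .$$

Fix any initial state. The *loss* $L_Q(\pi)$ of a stationary policy $\pi(\xi,h)$ is $1-\lambda$ times its shortfall from the optimal discounted reward. We also allow $\lambda=1$, where the loss is the shortfall in long-run average throughput, defined by a lower limit.

A $b$-bit description selects one of at most $2^b$ stationary policies. The list may depend on $B$, $\lambda$ and the channel law, and the selection is made with full knowledge of $Q$. The best guarantee is
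$$\mathcal E(b)=\inf_{|\Pi|\le2^b}\ \sup_Q\ \min_{\pi\in\Pi}L_Q(\pi).$$

A stationary policy has *$k$ levels* if, for each gain, it always spends either the whole battery or one of $k$ fixed amounts. This includes threshold policies. Put
$$\mathcal T(k)=\sup_Q\ \inf_{\pi\text{ with }k\text{ levels}}L_Q(\pi).$$

## III. Results

### A. Preliminary Results

The facts in this subsection are standard. Let $v$ and $j(\cdot,h)$ be the right derivatives of $V$ and $J(\cdot,h)$, set to zero from $B$ onwards. Let $g=\mathbb E\,j(\cdot,H)$.

**Lemma 1 (Marginal values).** *Let $\lambda<1$. Then $V$ and $J(\cdot,h)$ are concave, non-decreasing and $h_N$-Lipschitz, and*
$$v(y)=\lambda\,\mathbb E\,g(y+X).\tag{2}$$
*A split $\xi=P+y$ is optimal if and only if*
$$P>0\ \Rightarrow\ r_h'(P)\ge v(y),\qquad y>0\ \Rightarrow\ r_h'(P)\le v(y-).\tag{3}$$
*For the optimal split and $\xi<B$,*
$$j(\xi,h)=\max\{r_h'(P),v(y)\}\ge\kappa .\tag{4}$$
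*The power $\mu$ is non-decreasing in both arguments, and the residual $\xi-\mu$ is non-decreasing in $\xi$.*

*Proof.* Both steps in (1) preserve concavity, monotonicity and the Lipschitz bound. Value iteration from $V=0$ gives the first claim, and differentiation gives (2). Condition (3) is the first-order condition of a strictly concave problem.

A number is a supergradient of $J(\cdot,h)$ at $\xi<B$ exactly when it is a supergradient both of $r_h$ at $P$ and of $V$ at $y$. Taking the smallest such number gives (4).

Let $(P',y')$ be optimal at $\xi'\ge\xi$ and $h'\ge h$. If $P'<P$, then $y'>y$, and (3) gives the contradiction
$$r_{h'}'(P')>r_h'(P)\ge v(y)\ge v(y'-)\ge r'_{h'}(P').$$
If $h'=h$ and $y'<y$, then $P'>P$, and $r_h'(P')\ge v(y')\ge v(y-)\ge r_h'(P)$ is again a contradiction. ∎

The proofs of (3), (4) and monotonicity also apply at every step of value iteration.

**Lemma 2 (Stability).** *Let $\lambda<1$. Then*
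$$\Gamma(\xi,h,P)\ge\tfrac12\kappa^2(P-\mu(\xi,h))^2 .\tag{5}$$
*For two recharge laws $Q,Q'$,*
$$\|J_{Q'}-J_Q\|_\infty\le\|V_{Q'}-V_Q\|_\infty\le\frac{\lambda}{1-\lambda}\sup_y\Big|\int\bar J_Q(\min(y+x,B))\,(Q'-Q)(dx)\Big|.\tag{6}$$
*If $Q'\to Q$ weakly, then $V_{Q'}\to V_Q$ and $\mu_{Q'}\to\mu_Q$ uniformly.*

*Proof.* Inequality (5) follows from $r_h''\le-\kappa^2$. Inequality (6) holds because (1) is a $\lambda$-contraction in $V$. The integrands in (6) are uniformly Lipschitz, so weak convergence gives uniform convergence of $V$. The action $\mu_{Q'}$ has gap at most $2\|V_{Q'}-V_Q\|_\infty$ under $Q$, so (5) gives the last claim. ∎

**Lemma 3 (Loss as an average gap).** *Let $\Gamma_n$ be the gap in slot $n\ge0$. For $\lambda<1$,*
$$L_Q(\pi)=(1-\lambda)\sum_n\lambda^n\,\mathbb E\Gamma_n .$$
*For $\lambda=1$, there are a concave, non-decreasing, $h_N$-Lipschitz $V$ and a constant $t$ that solve (1) with $V(y)+t$ on the left of the second equation. For any such solution, $L_Q(\pi)$ is the upper limit of the time averages of $\mathbb E\Gamma_n$.*

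*Proof.* Both formulas follow by telescoping $\mathbb EJ(\xi_n,H_n)$. For existence at $\lambda=1$, apply the Arzelà–Ascoli theorem to $V-V(0)$ as $\lambda\uparrow1$, noting that $(1-\lambda)V(0)$ is bounded. ∎

### B. Main Structural Result

**Theorem 1 (Possible shapes of the optimal policy).** *Consider the real model with $0<\lambda<1$.*

1. *For all channel and recharge laws, if $\xi<\xi'$ and $\mu(\xi,h)>0$, then*
$$1-\lambda\le\frac{\mu(\xi',h)-\mu(\xi,h)}{\xi'-\xi}\le1 .$$
2. *Let $H\equiv1$ and $1-\lambda<\theta<1$. There are $c,B_0>0$, depending only on $\lambda$ and $\theta$, with the following property. If $B\ge B_0$ and all difference quotients of $\varphi:[0,cB]\to\mathbb R$ lie in $[\theta,1]$, then for some recharge law and some $\xi_0$,*
$$\mu(\xi_0+s)-\mu(\xi_0)=\varphi(s)-\varphi(0),\qquad0\le s\le cB .$$

Part 1 is what one expects from savings theory, where $1-\lambda$ is the spending rate under logarithmic utility with no income. The main content is the converse in Part 2. For example, the optimal policy can be strictly convex over a fixed fraction of the battery range. It can also fail to be convex or concave on every subinterval of such a stretch.

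*Proof (Part 1).* The upper bound holds because the residual is non-decreasing. For the lower bound, say that a function $f\ge0$ has property $\mathcal C(m)$ if
$$f(x+d)\le\frac{f(x)}{1+md\,f(x)}\qquad\text{for all }x,d\ge0 .$$
This means that $1/f$ grows at rate at least $m$. Put $m=(1-\lambda)/\lambda$. We show that value iteration preserves $\mathcal C(m)$ for $v$, starting from $v=0$.

Let $\xi<\xi'<B$ have optimal splits $(P,y)$ and $(P',y')$. Put $\omega=1/j(\xi,h)$ and $\omega'=1/j(\xi',h)$, so that $\omega'\ge\omega$. By (3) and (4):

- if $P'>P$, then $\omega'=1/h+P'$ and $\omega\le1/h+P$;
- if $y'>y$, then $\omega'\ge1/v(y'-)\ge1/v(y)+m(y'-y)\ge\omega+m(y'-y)$.

Hence $\xi'-\xi\le(1+1/m)(\omega'-\omega)$, so $j(\cdot,h)$ has $\mathcal C(1-\lambda)$.

The map $u\mapsto u/(1+au)$ is concave for $a\ge0$. By Jensen's inequality, $\mathbb Eg(\cdot+X)$ also has $\mathcal C(1-\lambda)$. Multiplying by $\lambda$ shows that the next $v$ has $\mathcal C(m)$.

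Derivatives of convergent concave functions converge outside a countable set. By right-continuity, the property passes to the limit. Finally, $1/j=1/h+\mu$ wherever $\mu>0$. This proves the bound for $\xi'<B$, and continuity gives it at $B$.

*Proof (Part 2).* We use a law that usually gives no recharge and occasionally almost fills the battery. The first event pushes the slope of the policy close to $1-\lambda$. The second supplies the rest of the desired slope.

Write $\omega=1+\mu$ and $G=1/\omega$ on $[0,B]$. Since $v\le\lambda<r_1'(0)$, we have $\mu(\xi)>0$ for $\xi>0$. So for every law, $g=G$ on $[0,B)$, the function $\omega$ is 1-Lipschitz, and $\mu(\xi)\ge(1-\lambda)\xi$.

**Step 1: constants.** For $0<p\le1$, define
$$\Phi(m)=\frac{pm+1-p}{\lambda p^2},\qquad m_0=1,\qquad m_{k+1}=\frac{\Phi(m_k)}{1+\Phi(m_k)} .$$
At $p=1$ we have $1/m_k=1+\lambda+\dots+\lambda^k$, so $m_k\to1-\lambda$. We can therefore fix $n$, and then $p<1$, with $m_{n+1}<\theta$. Equivalently,
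$$\Phi(m_n)<\frac{\theta}{1-\theta}.\tag{7}$$
Put $\ell=cB$ and $y_1=\lambda pB/4$. Below, $c$ is small and $B$ is large in terms of $\lambda$ and $\theta$ only.

**Step 2: the target.** Let $\chi(s)=\varphi(\ell)-\varphi(\ell-s)$ on $[0,\ell]$, and extend it to $[0,2\ell]$ with slope $\theta$. The function $D(s)=s-\chi(s)$ is continuous and non-decreasing. Put $y_0=y_1-D(2\ell)$. For small $c$ we have $y_0>\lambda y_1$.

For $y\in[y_0,y_1]$, let $A(y)=\chi(s)$, where $s$ is the least solution of $D(s)=y_1-y$. Then $A$ is right-continuous, $0\le A\le2\ell$, $A(y_1)=0$, and
$$A(y)-A(y')\ge\frac{\theta}{1-\theta}(y'-y)\qquad(y<y').\tag{8}$$

**Step 3: a family of laws.** Let $\mathcal M$ be the set of non-negative measures on $[y_0,y_1]$ of mass at most $1-p$. Given $\tau\in\mathcal M$, the recharge law puts mass $p$ at $0$, mass $\tau(dt)$ at $B-t$, and the remaining mass at $B$. By (2), for $y\le y_1$,
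$$v(y)=\lambda S(y)+\lambda G(B)\,\tau((y,y_1]),\tag{9}$$
where
$$S(y)=pG(y)+\int\big[G(B-(t-y)^+)-G(B)\big]\tau(dt).$$
The function $S$ is Lipschitz and non-increasing, and $S\ge pG$. On an interval where $\omega$ is $m$-Lipschitz,
$$-S'(y)\le(pm+1-p)\,G(y)^2\quad\text{almost everywhere}.\tag{10}$$
This holds because $B-(t-y)^+\ge y$ and $G$ has Lipschitz constant $G(y)^2$ on $[y,B]$.

Put $z_0=0$ and $z_{k+1}=z_k+(1+z_k)/(\lambda p)$. Take $B$ large enough that $z_n<y_0$. We claim that, for every $\tau$ and every $k\le n$, the function $\omega$ is $m_k$-Lipschitz on $[z_k,y_1]$.

This is true for $k=0$. Assume it for some $k<n$, and let $\xi\in[z_{k+1},y_1]$ have residual $y$. By (3),
$$1/\omega(\xi)\ge v(y)\ge\lambda p/(1+y).$$
Hence $\xi<y+(1+y)/(\lambda p)$, which forces $y>z_k$. Also $y\le\lambda\xi<y_0$.

On $(z_k,y_0)$ the last term of (9) is constant. So $v$ is continuous there, and $\omega(\xi)=1/v(y)$. By (10) and $v\ge\lambda pG$, the function $1/v$ is $\Phi(m_k)$-Lipschitz there. For two such states, we thus have $\Delta\omega\le\Phi(m_k)\Delta y$ and $\Delta\xi=\Delta y+\Delta\omega$. This gives $\Delta\omega\le m_{k+1}\Delta\xi$ and proves the claim.

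**Step 4: a fixed point.** Given $\tau$, set $W=\omega(y_1)/(\lambda p)$. Then $W\ge(1-\lambda)B/4$ and $\lambda S(y_1)=1/W$. Define
$$T(y)=\frac1{\lambda G(B)}\Big[\frac1{W-A(y)}-\lambda S(y)\Big],\qquad y_0\le y\le y_1 .$$
This function is right-continuous, and $T(y_1)=0$.

Between $y$ and $y'>y$, by (8), the first term in the bracket falls by at least
$$\frac\theta{1-\theta}\,\lambda^2p^2G(y_1)^2(y'-y).$$
By Step 3, $\lambda S$ falls by at most
$$\Phi(m_n)\,\lambda^2p^2G(y_0)^2(y'-y).$$
Since $G(y_0)/G(y_1)=1+O(c)$, inequality (7) shows that $T$ is non-increasing for small $c$. Moreover,
$$T(y_0)\le\frac{1+B}{\lambda}\Big[\frac1{W-2\ell}-\frac1W\Big]=O(c),$$
which is at most $1-p$ for small $c$. So there is a unique $\tau'\in\mathcal M$ with no atom at $y_0$ and with $\tau'((y,y_1])=T(y)$.

The map $\tau\mapsto\tau'$ is weakly continuous. Indeed, by Lemma 2, weak convergence of $\tau$ gives uniform convergence of $G$, and hence pointwise convergence of $T$ on $[y_0,y_1]$. The set $\mathcal M$ is convex and weakly compact, so the Schauder–Tychonoff theorem gives a fixed point. For that law, (9) becomes
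$$v(y)=\frac1{W-A(y)},\qquad y_0\le y\le y_1 .$$

**Step 5: the policy.** For $0\le s\le\ell$, put $y=y_1-D(s)\in(y_0,y_1]$ and $P=W-1-\chi(s)>0$. Since $A(y)\le\chi(s)\le A(y-)$, we have
$$v(y)\le\frac1{1+P}\le v(y-).$$
By (3), $P$ is optimal at the state $y+P=\xi_1-s$, where
$$\xi_1=y_1+W-1\le B/2+1/(\lambda p)\le B .$$
Thus $\mu(\xi_1-s)=W-1-\chi(s)$. Taking $\xi_0=\xi_1-\ell$ completes the proof. ∎

### C. Memory for Near-Optimal Policies

An irregular policy might still have a cheap approximation with almost the same throughput. The next theorem measures how cheap.

**Theorem 2 (Bits and power levels).** *In the real model, fix $B>0$, the channel law and $\lambda\in(0,1]$.*

1. *If $\lambda\mathbb EH\le\kappa$, then spending the whole battery is optimal for every recharge law.*
2. *If $\lambda\mathbb EH>\kappa$, then for all integers $b,k\ge1$,*
$$\frac{c}{b^2}\le\mathcal E(b)\le\frac{CBh_N}{b^2},\qquad\frac ck\le\mathcal T(k)\le\frac{\log(1+Bh_N)}k .$$
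*Here $C$ is absolute, and $c>0$ depends on the fixed system.*

*For any fixed $q$, the lower bound on $\mathcal E(b)$ holds among laws that share their first $q$ moments, with $c$ depending also on $q$.*

Long-run throughput always falls under Part 2, even for a static channel. By the last statement, exact knowledge of the mean recharge does not change the exponent.

*Proof (Part 1).* Here $\lambda<1$, because $\mathbb EH>\kappa$. If $v\le\kappa$ at some step of value iteration, then (3) gives $P=\xi$. Hence $g\le\mathbb EH$, and the next $v$ is at most $\lambda\mathbb EH\le\kappa$. The bound persists in the limit.

*Proof (Part 2, upper bounds).* Bronshtein [10] proved that the concave 1-Lipschitz functions on $[0,1]$ that vanish at $0$ have an $\eta$-net in the supremum norm of size $2^{O(\eta^{-1/2})}$. The net can be taken inside the class.

After rescaling, $b$ bits specify a concave $\hat V$ within $O(Bh_N/b^2)$ of $V-V(0)$. The policy that maximizes $r_h(P)+\hat V(\xi-P)$ has gap at most twice this error in every state. Lemma 3 bounds its loss.

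For $k$ levels, round $r_h(\mu)$ down to one of the values $i\,r_h(B)/k$, $0\le i<k$. Since $V$ is non-decreasing, the gap is at most $r_h(B)/k$.

*Proof (Part 2, lower bounds).* Assume $\lambda<1$ until Step 6. Below, $c$ denotes positive constants that do not depend on $b$, $k$ or the policy.

**Step 1: a base law.** If $X\equiv0$, then $v(0)\ge\lambda\mathbb EH>\kappa$, so $\mu(B,h_1)<B$. If $X\equiv B$, then $\mu(B,h_1)=B$. By Lemma 2, some mixture of the two has $0<\mu(B,h_1)<B$. This condition is weakly open, so it also holds for some law $Q_0$ with a smooth, strictly positive density $f_0$ on $[0,B]$. Put
$$a=\tfrac12\min f_0,\qquad M=2\max f_0,\qquad R=\max(h_N^2,Mh_N).$$

For any law with density at most $M$, equation (2) gives
$$0\le v(y)-v(y+d)\le M\int_0^\infty[g(y+x)-g(y+d+x)]\,dx\le Mh_Nd .$$
So $v$ is $R$-Lipschitz. By (4), so is $g$ on $[0,B)$, since the power and the residual are 1-Lipschitz.

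Let $y_0=B-\mu_0(B,h_1)\in(0,B)$, $\xi_*=(B+y_0)/2$ and $\Omega=[\xi_*,B]$. For a law $Q$, define
$$\Xi_Q(y)=y+\frac1{v_Q(y)}-\frac1{h_1}.$$
When $y<\Xi_Q(y)\le B$, condition (3) says that $y$ is the optimal residual at $(\Xi_Q(y),h_1)$.

For $Q_0$, this function is continuous and strictly increasing on $[0,y_0]$, and it equals $B$ at $y_0$. Fix a closed interval $Y\subset(0,y_0)$ that it maps into the interior of $\Omega$. Choose the length $w>0$ of $Y$ to be at most $\lambda\kappa/(8R)$.

Call $Q$ *close* if it dominates $a$ times Lebesgue measure on $[0,B]$ and lies in a sufficiently small weak neighbourhood of $Q_0$. For close $Q$:

- $\Xi_Q(Y)$ lies in the interior of $\Omega$;
- the optimal residual is at most $(y_0+\xi_*)/2$ in every state.

The first holds because, by Lemma 2 and concavity, $v_Q$ converges uniformly on $Y$ to the continuous function $v_0$. The second holds by Lemma 2, because the residual is largest at $(B,h_1)$.

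**Step 2: no policy can avoid $\Omega$ cheaply.** Let $Q$ be close. If $\pi$ leaves a residual above $\xi_*$ in slot $n$, then $\Gamma_n\ge c$ by (5). Otherwise, the law of the next energy dominates $a$ times Lebesgue measure on $\Omega$, and the next gain equals $h_1$ with a fixed positive probability.

Since $\Gamma$ is bounded, $\mathbb E\Gamma_n+\mathbb E\Gamma_{n+1}$ is at least a constant times the integral below, for every $n$. Lemma 3 gives
$$L_Q(\pi)\ge c\int_\Omega\Gamma(\xi,h_1,\pi(\xi,h_1))\,d\xi .\tag{11}$$

**Step 3: many close laws.** We use the bump construction of nonparametric statistics [11]. Fix $q\ge1$. Take a nonzero smooth $\psi$, compactly supported in $(0,1)$, with $|\psi'|\le1$ and $\int x^i\psi=0$ for $0\le i<q$.

Divide the interval $B-Y$ into $K$ cells of width $\delta=w/K$, with left ends $x_i$. For $\sigma\in\{0,1\}^K$, put
$$\Psi_\sigma(x)=a\delta\sum_i\sigma_i\,\psi\Big(\frac{x-x_i}\delta\Big),\qquad f_\sigma=f_0+\Psi_\sigma' .$$
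These are probability densities with values in $[a,M]$ and the same first $q$ moments. They are all close when $K$ is large.

The antiderivative of $\Psi_\sigma$ is $O(\delta^2)$. The integrand in (6) has a monotone derivative with values in $[0,h_N]$. Integrating by parts twice therefore gives
$$\|\bar J_\sigma-\bar J_0\|_\infty=O(\delta^2).\tag{12}$$
For $y\in Y$, equation (2) gives
$$v_\sigma(y)-v_0(y)=\lambda\int_0^{B-y}(g_\sigma-g_0)(y+x)f_0(x)\,dx+\lambda\int_0^{B-y}g_\sigma(y+x)\Psi_\sigma'(x)\,dx .$$
Integrate each term by parts. The first is $O(\delta^2)$ by (12). In the second, $|g_\sigma'|\le R$, and $\Psi_\sigma$ is supported on an interval of length $w$. Hence
$$\big|v_\sigma(y)-v_0(y)-\lambda g_\sigma(B-)\Psi_\sigma(B-y)\big|\le Rw\,a\delta\|\psi\|_\infty+O(\delta^2).\tag{13}$$
The term with $g_\sigma(B-)\ge\kappa$ is the effect of overflow.

**Step 4: their policies are far apart.** By the Varshamov–Gilbert bound [11, Lemma 2.9], for $K\ge8$ there are at least $2^{K/8}$ binary words of length $K$ at pairwise Hamming distance at least $K/8$. Take two of them, $\sigma$ and $\sigma'$.

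Consider those $y\in Y$ for which $B-y$ lies in a cell where the words differ, at a point where the bump has at least half its maximal modulus. These $y$ form a set of measure at least $c$. For each of them, (13) gives, for large $K$,
$$|v_\sigma(y)-v_{\sigma'}(y)|\ge a\delta\|\psi\|_\infty(\lambda\kappa/2-2Rw)-O(\delta^2)\ge c\delta .$$

At $\xi=\Xi_\sigma(y)$, the optimal residual under $\sigma$ is $y$. Under $\sigma'$, the objective is $u\mapsto r_{h_1}(\xi-u)+V_{\sigma'}(u)$. Its derivative is $2R$-Lipschitz and equals $v_{\sigma'}(y)-v_\sigma(y)$ at $u=y$. Since $y$ stays a fixed distance from both $0$ and $\xi$, the maximizer is at distance at least $c\delta$ from $y$.

The map $\Xi_\sigma$ does not decrease distances, so these states $\xi$ have measure at least $c$. Therefore
$$\|\mu_\sigma(\cdot,h_1)-\mu_{\sigma'}(\cdot,h_1)\|_{L^2(\Omega)}\ge c\delta .\tag{14}$$

Take $K=\max(K_0,8b+8)$, with $K_0$ a large constant. In any list of at most $2^b$ policies, some policy $\pi$ is the best entry for two of the words. By (14), it is at $L^2(\Omega)$ distance at least $c\delta$ from one of their optimal policies. By (5) and (11), its loss under that law is at least $c\delta^2\ge c/b^2$.

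**Step 5: power levels.** Fix $y_*$ in the interior of $Y$. Mix $Q_0$ with a point mass at $B-y_*$, of weight $\alpha>0$ small enough that the resulting law is close. By (2),
$$v(y_*-)-v(y_*)\ge\lambda\alpha\kappa .$$
The states $\xi$ for which $r_{h_1}'(\xi-y_*)$ lies in the middle third of this jump form an interval $I\subset\Omega$ of positive length. On $I$, concavity gives
$$\Gamma(\xi,h_1,P)\ge c\,|P-(\xi-y_*)| .$$
On at least half of $I$, the number $\xi-y_*$ is at distance at least $|I|/(4k)$ from all $k$ levels. Spending everything misses it by $y_*$. So (11) gives loss at least $c/k$.

**Step 6: the case $\lambda=1$.** Choose $\lambda'<1$ with $\lambda'\mathbb EH>\kappa$, and build the laws above for $\lambda'$. Replace each law $Q$ by the mixture that uses $Q$ with probability $\lambda'$ and $X=B$ otherwise.

The same $V$ and $J$ then solve the average-reward equation, with $t=(1-\lambda')\bar J(B)$. The gaps are unchanged, and the laws of Step 3 still share their first $q$ moments. Step 2 holds with $\lambda'a$ in place of $a$, so both bounds follow. ∎

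### D. Memory for Exactly Optimal Tables

We now turn to the integer model, resolving ties in favour of the larger power.

**Theorem 3 (Number of optimal tables).** *Consider the integer model with $0<\lambda<1$.*

1. *For fixed $B$ and fixed gains, at most $\binom{NB+B}{B}\le(e(N+1))^B$ tables are optimal, over all recharge laws, channel laws and discount factors.*
2. *Let $h_i=i/\nu$ with $\nu$ irrational, and suppose $0<\gamma_0\le Bh_N\le\gamma_1$. Fix $\lambda$ and any channel law with $\mathbb EH\ge h_N/2$. Then at least $(cN)^B$ tables are each uniquely optimal for some recharge law, where $c>0$ depends only on $\lambda,\gamma_0,\gamma_1$.*

Under the conditions of Part 2, $B\log_2N+O(B)$ bits are thus necessary and sufficient. The lower bound is informative once $N>1/c$. The condition on the mean holds for every symmetric channel law.

*Proof (Part 1).* For $1\le y,k\le B$, put $v(y)=V(y)-V(y-1)$ and
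$$\rho_h(k)=r_h(k)-r_h(k-1)=\log\Big(1+\frac1{1/h+k-1}\Big).$$
If $v$ is non-increasing, then $J(\xi,h)-J(\xi-1,h)$ is the $\xi$-th largest of the $2B$ numbers $v(y)$, $\rho_h(k)$. Let $g(\xi)$ be its mean over $H$. With $p_x=\Pr(X=x)$, equation (1) gives
$$v(y)=\lambda\sum_{x=0}^{B-y}p_x\,g(y+x).\tag{15}$$
Value iteration therefore keeps $v$ non-negative and non-increasing. It follows that, for $1\le k\le\xi$,
$$\mu(\xi,h)\ge k\iff\rho_h(k)\ge v(\xi-k+1).\tag{16}$$

The table is thus determined by recording, for each $y$, how many of the $NB$ numbers $\rho_h(k)$ are at least $v(y)$. These counts form a non-decreasing sequence of length $B$ in $\{0,\dots,NB\}$. There are $\binom{NB+B}B$ such sequences.

*Proof (Part 2).* We prescribe $v$ and solve for the recharge law. Put
$$\beta=\mathbb E\frac H{1+HB},\qquad\Lambda=\frac{h_N^2}\beta .$$
Choose any $s_y\in(2y-1,2y)$ for $1\le y\le B$, and set
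$$v(y)=\frac{\lambda\beta}3e^{-\Lambda s_y}.$$
Then $v(y)\ge e^\Lambda v(y+1)$ and $v(y)-v(y+1)\le3\Lambda v(y)\le h_N^2$.

**Step 1: every such $v$ occurs.** Define $g$ from $v$ as in Part 1. Then $g\ge\beta$. Consecutive terms of $\rho_h$ differ by at most $h_N^2$, as do those of $v$. The same is therefore true of the first $B$ terms of the merged list. Hence
$$g(\xi)\le g(\xi+1)+h_N^2\le e^\Lambda g(\xi+1),\qquad\xi<B .$$

Taken in the order $y=B,B-1,\dots,1$, the equations (15) determine $p_0,\dots,p_{B-1}$. Clearly $p_0>0$. If the earlier values are non-negative, then
$$\lambda g(B)\,p_{B-y}=v(y)-\lambda\sum_{x<B-y}p_xg(y+x)\ge v(y)-e^\Lambda v(y+1)\ge0 .$$
The equation for $y=1$ gives $\sum_{x<B}p_x\le v(1)/(\lambda\beta)\le1/3$. Put the remaining mass at $B$.

For this law, a function with increments $v$ solves (1) up to an additive constant. Since $\lambda<1$, a suitable choice of $V(0)$ removes that constant. So $v$ is the optimal marginal value.

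**Step 2: counting.** Put $z_y=1/(e^{v(y)}-1)$, which lies in $[1/v(y)-\frac12,\,1/v(y)]$. By (16), the table reveals the position of $z_y$ relative to each of the points
$$\nu/i+k-1,\qquad1\le i\le N,\quad1\le k\le t,\tag{17}$$
where $t=B-y+1$.

With $\gamma=Bh_N$, the assumptions give
$$\frac{h_N}{2(1+\gamma)}\le\beta\le\frac{h_N}{1+\gamma},\qquad\Lambda B\le2\gamma(1+\gamma).$$
Hence $\nu/N+B\le z_y\le C_1B$, where $C_1$ depends only on $\lambda,\gamma_0,\gamma_1$.

As $s_y$ varies, $1/v(y)$ sweeps an interval of length at least $3\Lambda/\beta\ge3$. So the open range of $z_y$ contains some closed interval $[\zeta,\zeta+1]$.

Every $i$ with $\nu/i\in(\zeta+1-t,\zeta+1]$ contributes a point of (17) in $(\zeta,\zeta+1]$. These points are distinct because $\nu$ is irrational. The admissible $i$ are the integers in a half-open subinterval of $(0,N]$ of length at least $\nu t/(C_1B)^2$. The number of positions of $z_y$ that the table distinguishes is therefore at least
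$$\Big\lfloor\frac{\nu t}{(C_1B)^2}\Big\rfloor+1\ge\frac{Nt}{\gamma_1C_1^2B}.$$

The $s_y$ can be chosen independently. We choose them to avoid all the points (17), so that there are no ties. Multiplying over $t=1,\dots,B$ and using $B!\ge(B/e)^B$ gives at least $(N/(e\gamma_1C_1^2))^B$ uniquely optimal tables. ∎

### E. Possible Generalizations

The upper bound in Theorem 3 holds for any fixed reward that is non-decreasing and concave in the power. The lower bound on $\mathcal E(b)$ also holds for randomized stationary policies, since (5) and Jensen's inequality let us replace the random power in (11) by its mean.

The lower bounds do not cover policies that learn from their history. They also use recharges comparable to $B$, and we do not determine the memory needed when every recharge is a small fraction of the capacity.

## IV. Worked Examples

Two recharge values are already enough to break concavity. Take $H\equiv1$, $B=6$ and $\lambda=5/6$, with $\Pr(X=0)=2/5$ and $\Pr(X=5)=3/5$. Substitution in (2)–(4) verifies that
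$$v(y)=\frac1{3(1+y)}+\frac1{2(5+y)}\quad(y<1),\qquad v(y)=\frac1{3(1+\mu(y))}\quad(1\le y<6).$$
Thus $v(0)=13/30$, $v(1-)=1/4$ and $v(1)=1/6$. The optimal power is $\xi$ on $[0,17/13]$ and $\xi-1$ on $[4,6]$. Between these intervals its average slope is $22/35$, so the policy is neither concave nor convex.

For the second example, take the parameters simulated in [1]: $B=50$, $N=17$, $h_i=i/10$ and $\lambda=0.85$. Set the power to zero for $\xi<N$, and let each remaining entry be either $\xi-N+i$ or one less. All these tables are monotone in both arguments, so monotonicity alone leaves at least $2^{N(B-N+1)}=2^{578}$ candidates. By Theorem 3, fewer than $2^{281}$ tables are ever optimal. With real powers, the same system has $\lambda\mathbb EH\ge0.085>1/60=\kappa$, so Part 2 of Theorem 2 applies to it.

## V. Conclusion

The monotonicity in energy proved in [1] can be sharpened to the slope range $[1-\lambda,1]$ wherever the power is positive. Locally, essentially nothing more holds for all recharge laws, even on a static channel. Outside the case where spending everything is always optimal, loss $\varepsilon$ in a fixed real-valued system costs $\Theta(\varepsilon^{-1/2})$ bits, or $\Theta(1/\varepsilon)$ power levels, in the worst case. The sharp dependence of these constants on $B$ and $\lambda$ remains open.
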